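# EXACT PROFILING WITH RUNNING MEDIANS

Claude

*Autonomous unpublished manuscript*

**Abstract:** In partially linear median regression, the profile method can be analysed by first smoothing the nuisance estimator in the parameter β. We ask what happens when the profile criterion is minimized as it stands. We use a running median with bandwidth $n^{-1+a}\le h\le Cn^{-1/5}$, a trimmed criterion, bounded linear covariates and smooth positive densities. If $nh^2\to\infty$, the global minimizer has the usual normal limit, but differs from its linear approximation by a term of exact order $(n^2h)^{-1/3}$, which for scalar β has a scaled Chernoff limit. In the same range the exact score contains white noise of the same order as the score itself and, for scalar β, local minima are asymptotically dense on the $n^{-1/2}$ scale. When the error is independent of the linear covariates given the nonparametric one, we also find the limit for $nh^2\to c^2<\infty$. In that case $nh^2\to\infty$ is necessary for the usual limit, and the asymptotic variance doubles if $nh^2\to0$.

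*Key words and phrases:* Backfitting, Chernoff distribution, counting processes, median regression, partially linear model, profile kernel methods, tagged particle, undersmoothing.

## 1. Introduction

Let $(X_i,Z_i,Y_i)$ $(i=1,\ldots,n)$ be independent observations from the model

$$Y=Z^T\beta_0+\theta_0(X)+\epsilon,\qquad \mathrm{med}(\epsilon|X,Z)=0,$$

where $X$ is scalar, $\beta_0$ lies in a compact set $\mathcal B\subset\mathbb R^q$ and $\theta_0$ is an unknown function. Let $n_x$ be the number of $X_j$ in the window $\mathcal I(x)=[x-h,x+h)$. For fixed β, let $\hat\theta(x,\beta)$ be the $\lceil n_x/2\rceil$th smallest of the values $Y_j-Z_j^T\beta$ with $X_j\in\mathcal I(x)$. This running median is the local constant median estimator with uniform kernel, see Chaudhuri (1991). With trimming weights $w_i=I(0\le X_i\le1)$, the profile criterion is

$$Q_n(\beta)=\sum_{i=1}^n w_i\,|Y_i-Z_i^T\beta-\hat\theta(X_i,\beta)|.$$

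We call any measurable minimizer $\hat\beta$ of $Q_n$ over $\mathcal B$ an *exact profile estimator*.

Van Keilegom and Carroll (2007) showed that backfitting and profiling have the same normal limit for a wide class of non-smooth criteria, provided that backfitting is undersmoothed. Their profile estimator is defined by an estimating equation that needs a consistent estimator of the β-derivative of the nuisance function. In their median regression example they obtain one by convolving $\hat\theta(x,\cdot)$ with a second kernel. Our question is what this second smoothing accomplishes.

It is not needed to make the derivative exist. The function $\hat\theta(x,\cdot)$ is continuous and piecewise linear, with gradient $-Z_{m(x,\beta)}$, where $m(x,\beta)$ is the index of the observation that attains the median. Hence, for almost all β,

$$S_n(\beta)=-\nabla Q_n(\beta)=\sum_{i=1}^n w_i\,\mathrm{sgn}\{Y_i-Z_i^T\beta-\hat\theta(X_i,\beta)\}\{Z_i-Z_{m(X_i,\beta)}\}.\tag{1}$$

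But this derivative is a single observation, and so is inconsistent. Hong (2009) noted the same for pathwise derivatives of ordinary sample quantiles.

We show that this noise does not average out over $i$ in (1). It averages out only over β, and only if $nh^2\to\infty$. In that range $Q_n$ behaves near its minimum like a parabola plus a Brownian motion, although β is a regular, root-$n$ estimable parameter. When $nh^2$ is bounded, the noise enters the first order limit. Thus, while backfitting requires a small bandwidth, exact profiling requires a large one.

Profiling with smooth criteria is treated by Severini and Wong (1992). Chen, Linton and Van Keilegom (2003), Ichimura and Lee (2010) and Delsol and Van Keilegom (2020) give limit theorems for non-smooth criteria under high-level conditions on the first step. Lee (2003) constructs efficient estimators for the present model, and Cattaneo and Jansson (2018) study the bias that small bandwidths cause in two-step estimators. To our knowledge, none of the effects described above has been reported.

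The closest recent work is on panel quantile regression, see Chiang and Wu (2026) and Arellano, Higgins and Weidner (2026). It corresponds to replacing the moving windows by disjoint cells, and the analogue of bounded $nh^2$ produces a bias there. With disjoint cells the profile criterion is convex, and the coefficient of $Z_m$ in (1) is the sum of the residual signs in a cell, which is $0$ or $1$. Our extra term is therefore absent from that setting.

We borrow three ideas. An order statistic of random lines moves like the tagged particle of Harris (1965) and Spitzer (1969). Minimizers of a parabola plus a Gaussian process are the subject of Kim and Pollard (1990). Martingale parts of empirical processes go back to Khmaladze (1981). The doubled variance also has a relative in the inefficiency of matching with a fixed number of matches (Abadie and Imbens (2006)).

Section 2 states the results, and Section 3 applies them to a scalar coefficient and to score-based procedures. Appendix A contains the conditions and the proofs for the estimator, and Appendix B the proof for the score.

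## 2. Main Results

Let $p(x)$ be the density of $X$ and $f(u|x,z)$ the conditional density of ε. Let $P_x$ be the law of $Z$ given $X=x$ and $\epsilon=0$, with mean $\mu(x)$, expectation operator $E_x$ and covariance $\mathrm{Var}_x(Z)$. Put $\tilde Z=Z-\mu(X)$, $w=I(0\le X\le 1)$, $\lambda(x)=2p(x)E\{f(0|X,Z)|X=x\}$, and

$$G=2E\{wf(0|X,Z)\tilde Z\tilde Z^T\},\qquad \Sigma=E(w\tilde Z\tilde Z^T),\qquad \Sigma_0=\int_0^1\mathrm{Var}_x(Z)\,p(x)\,dx.$$

If ε and $Z$ are independent given $X$, then $\Sigma_0=\Sigma$. Define

$$\Lambda_n=\sum_{i=1}^n w_i\,\mathrm{sgn}(\epsilon_i)\tilde Z_i,\qquad \tilde\beta=\beta_0+(nG)^{-1}\Lambda_n,$$

and let $\Lambda\sim\mathrm{Normal}(0,\Sigma)$. Apart from the trimming, $\tilde\beta$ is the linear approximation behind the common limit of the two estimators of Van Keilegom and Carroll (2007).

The limits form a family indexed by $c=\lim n^{1/2}h\in[0,\infty]$. For $\tau\in\mathbb R^q$, let $\zeta=\tau^T\{Z-\mu(x)\}$ with $Z\sim P_x$. For $c<\infty$, let $H_{c,x,\tau}$ have distribution function

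$$P(H_{c,x,\tau}\le y)=P\{\Pi_+-\Pi_-\ge I(y+\zeta<0)\}.\tag{2}$$

Here $\Pi_+$, $\Pi_-$ and ζ are independent, $\Pi_\pm$ is Poisson with mean $c\lambda(x)E_x(y+\zeta)_\pm$, and $(\cdot)_\pm$ are the positive and negative parts. This is the displacement of Harris's tagged particle. Put

$$v_c(\tau)=\int_0^1E(H_{c,x,\tau}^2)\,p(x)\,dx\quad(c<\infty),\qquad v_\infty(\tau)=\int_0^1\frac{E_x|\zeta|}{\lambda(x)}\,p(x)\,dx.$$

Let $B_c$ be a continuous centered Gaussian process on $\mathbb R^q$, independent of Λ, with $B_c(0)=0$ and $E\{B_c(\tau)-B_c(\tau')\}^2=v_c(\tau-\tau')$. Finally, let

$$T_c=\arg\min_\tau\{\tfrac12\tau^TG\tau-B_c(\tau)\}.$$

The proofs show that $B_c$ exists, that $T_c$ is almost surely unique, and that $P(T_c\ne0)>0$.

**Theorem 2.1.** *Assume* (EP1)–(EP4) *and* $nh^2\to\infty$. *In particular, $h\propto n^{-1/5}$ is allowed. Then*

$$\big\{n^{1/2}(\tilde\beta-\beta_0),\ (n^2h)^{1/3}(\hat\beta-\tilde\beta)\big\}\xrightarrow{d}(G^{-1}\Lambda,\ T_\infty),$$

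*and hence* $n^{1/2}(\hat\beta-\beta_0)\xrightarrow{d}\mathrm{Normal}(0,G^{-1}\Sigma G^{-1})$.

**Theorem 2.2.** *Assume* (EP1)–(EP4), *that ε and $Z$ are independent given $X$, and that $n^{1/2}h\to c<\infty$. Then*

$$n^{1/2}(\tilde\beta-\beta_0,\ \hat\beta-\tilde\beta)\xrightarrow{d}(G^{-1}\Lambda,\ T_c).$$

*If $c=0$, then* $n^{1/2}(\hat\beta-\beta_0)\xrightarrow{d}\mathrm{Normal}(0,2G^{-1}\Sigma G^{-1})$.

**Theorem 2.3.** *Assume* (EP1)–(EP4) *and* $nh^2\to\infty$. *For distinct $b_1,\ldots,b_k\in\mathbb R^q$,*

$$\{n^{-1/2}S_n(\beta_0+n^{-1/2}b_l)\}_{l\le k}\xrightarrow{d}(\Lambda-Gb_l+\eta_l)_{l\le k},$$

*where the $\eta_l$ are* $\mathrm{Normal}(0,\Sigma_0)$ *and independent of each other and of Λ. If $q=1$ then, for any $b<b'$, the probability that $Q_n$ has a local minimum in $\beta_0+n^{-1/2}(b,b')$ tends to one.*

Under (EP1)–(EP4) and conditional independence, it follows by passing to subsequences that $\hat\beta$ has the usual limit if and only if $nh^2\to\infty$.

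The rates can be understood as follows. When β moves a distance $\delta\gg1/(nh)$, each centered running median takes about $nh\delta$ steps of size $1/(nh)$. The resulting noise in $Q_n$ has size $(\delta/h)^{1/2}$, and this matches the curvature term $n\delta^2$ at $\delta=(n^2h)^{-1/3}$. If instead $nh^2\to0$, most medians do not change index over a distance $n^{-1/2}$, and the noise acts as a second, independent score.

Our proofs use the uniform kernel and the fact that $X$ is scalar in an essential way. We make no claim for other kernels, or for bounded $nh^2$ without conditional independence.

## 3. Applications

### 3.1. A scalar coefficient

If $q=1$, then $v_\infty(\tau)=\sigma^2|\tau|$ with $\sigma^2=v_\infty(1)$, so $B_\infty/\sigma$ is a two-sided Brownian motion. By Brownian scaling, Theorem 2.1 gives

$$(n^2h)^{1/3}(\hat\beta-\tilde\beta)\xrightarrow{d}(2\sigma/G)^{2/3}\,\mathbb C,$$

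where $\mathbb C$ has Chernoff's distribution. For $h\propto n^{-1/5}$, the error of the linear approximation has exact order $n^{-3/5}$, smaller than the leading term only by a factor $n^{-1/10}$.

As an illustration, let $X$, $Z$ and ε be independent, let $Z=\pm1$ with equal probabilities, and let $X$ have constant density $p$ near $[0,1]$. Then $G=2pf(0)$, $\Sigma=p$ and $\sigma^2=1/\{2f(0)\}$. Since $\mathrm{Var}(\mathbb C)\approx0.2636$ (Groeneboom and Wellner (2001)), the variances of the two limiting terms are in the ratio

$$\frac{\mathrm{Var}\{(n^2h)^{-1/3}T_\infty\}}{\mathrm{Var}(n^{-1/2}G^{-1}\Lambda)}=\frac{2^{4/3}\,\mathrm{Var}(\mathbb C)}{(pnh^2)^{1/3}}\approx\frac{0.66}{(pnh^2)^{1/3}}.$$

This does not depend on the error density, and is still $0.31$ when $pnh^2=10$.

### 3.2. Score tests and estimating equations

Let the conditions of Theorem 2.3 hold, with ε and $Z$ independent given $X$. Then $n^{-1}S_n(\beta_0)^T\Sigma^{-1}S_n(\beta_0)$ converges to $2\chi^2_q$. For $q=1$, a score test at nominal level 0.05 based on the usual variance has asymptotic level 0.166, even though $\hat\beta$ has the usual limit.

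Again for $q=1$, Theorem 2.3 implies that any root-$n$ consistent estimator, however inefficient, is within $o_P(n^{-1/2})$ of a local minimizer of $Q_n$. A sign change of $S_n$ therefore does not determine an estimator, even to first order. So when $nh^2\to\infty$, the second smoothing can be dropped at first order if $Q_n$ is minimized globally, but not if one only looks for a root of the score.

## Appendix A. Proofs for the Estimator

We use the following conditions.

**(EP1)** On a bounded open interval $\mathcal U\supset[0,1]$, $(X,Z)$ has a density $p(x,z)$ with respect to the product of Lebesgue measure and a probability measure ν. The support of ν is bounded and lies in no affine hyperplane. The density is bounded away from zero and infinity, and $p(\cdot,z)$ and $\theta_0$ have two derivatives that are bounded, uniformly in $z$.

**(EP2)** For $x\in\mathcal U$, the density $f(\cdot|x,z)$ has median zero. For $u$ in any bounded set, and uniformly in $(x,z)$, $f$ is bounded away from zero, and $f$ and its derivatives in $(u,x)$ up to order two are bounded.

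**(EP3)** $\mathcal B$ is compact and $\beta_0$ is an interior point.

**(EP4)** $n^{-1+a}\le h\le Cn^{-1/5}$ for some $a>0$ and $C<\infty$.

These conditions allow discrete $Z$ and heteroscedastic errors, and require no moments of ε. They imply that $G$, Σ and $\mathrm{Var}_x(Z)$ are positive definite. They are assumed in all lemmas below.

**Notation.** We take $\beta_0=0$ and write $N=nh$, $e_j(\beta)=Y_j-Z_j^T\beta$, and $C_Z=\sup|z|$ over the support of ν. Put

$$\rho(x,\beta)=\hat\theta(x,\beta)-\theta_0(x)+\mu(x)^T\beta,$$

with the convention $\rho=0$ if $\mathcal I(x)$ is empty. Then $\rho(x,\cdot)$ is Lipschitz, with $\nabla\rho=\mu(x)-Z_{m(x,\beta)}$. For fixed β there are almost surely no ties among the $e_j(\beta)$. With $s_i(\beta)=\mathrm{sgn}\{\epsilon_i-\tilde Z_i^T\beta-\rho(X_i,\beta)\}$, we have $S_n=S_{n1}+S_{n2}$, where

$$S_{n1}(\beta)=\sum_iw_is_i(\beta)\tilde Z_i,\qquad S_{n2}(\beta)=\sum_iw_is_i(\beta)\nabla\rho(X_i,\beta).$$

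Let $\ell_n=(nh^2)^{1/3}$ if $c=\infty$, and $\ell_n=1$ otherwise. Define

$$\delta_n=(n\ell_n)^{-1/2},\quad \vartheta_n=h+N^{-1},\quad d_\beta=N^{-1/2}+|\beta|,\quad \omega(\delta)=\min\{|\delta|,(|\delta|/N)^{1/2}\}.$$

Then $\vartheta_n$ tends to zero polynomially fast, and

$$N\delta_n\le C\ell_n,\qquad \ell_n^3\le N\vartheta_n,\qquad \ell_nh\le C,\tag{3}$$

with $N\delta_n=\ell_n$ if $c=\infty$. Let $\bar\delta_n=n^{-1/2+\eta_0}$ with $0<\eta_0<\min(1/10,a/2)$, so that $\bar\delta_n=o(N^{-1/2})$.

We write $A\prec b$ if the $L^r$ norms satisfy $\|A\|_r\le C_{r,\eta}n^\eta b$ for all $r\ge2$ and $\eta>0$, uniformly in the deterministic arguments. Such bounds are preserved by sums, products, integrals, and maxima of polynomially many terms. By using a grid, they also extend to suprema over β of functions with polynomially bounded Lipschitz constants.

**A reduction.** Let $L_0$ bound $|\theta_0(x)|+|z^T\beta|$, and let $L=2+2L_0$. With probability tending to one, in every window $\mathcal I(x)$, $x\in[0,1]$, more than half of the errors are below $1$ and more than half are above $-1$. On this event, moving errors within $(L,\infty)$ or within $(-\infty,-L)$ changes no median, and changes $Q_n$ only by a constant. We may therefore replace $f(L+u|x,z)$, $u>0$, by

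$$f(L|x,z)e^{-Au}+k(x,z)(e^{-u}-e^{-2u}),$$

and treat the left tail likewise. Here $k$ is chosen to preserve the tail mass, and $A\ge2$ is so large that $k$ is bounded away from zero.

From now on, then, $\log f$ is Lipschitz in $(u,x)$. In particular,

$$|E\{Z|X=x,e(\beta)=u\}-\mu(x)|\le C\{|\beta|+|u-\theta_0(x)|\wedge1\}.\tag{4}$$

**A martingale.** Fix an integer $K\ge1$, on which constants may depend. Divide the line into *cells* of length $h/K$, and write $X_j=(\kappa_j+T_j)h/K$ with $\kappa_j$ an integer and $T_j\in[0,1)$. Let $\mathcal F_0$ be generated by all $(\kappa_j,Y_j,Z_j)$. Let $\mathcal F_t$ be generated by $\mathcal F_0$ and the indicators $I(T_j\le t')$, $t'\le t$. Thus all cells are scanned at the same time.

For $x=(k+t)h/K$, we have $X_j\in\mathcal I(x)$ exactly when one of the following holds:

- $|\kappa_j-k|<K$;
- $\kappa_j=k-K$ and $T_j\ge t$;
- $\kappa_j=k+K$ and $T_j<t$.

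Hence the set of pairs $(Y_j,Z_j)$ in the window, and with it the whole function $\hat\theta(x,\cdot)$, is predictable in $t$.

Let $D(x)/n$ be the distance from $x$ to the right end of its cell. Within a cell, $n\,dx=-dD$ and $0<D\le N$. If φ is the joint density of $(X,Y,Z)$, the intensity of observation $j$ at $x$ is

$$\gamma_j(x)=I\{x\le X_j<x+D(x)/n\}\,\varphi(x,Y_j,Z_j)\Big/\int_x^{x+D(x)/n}\varphi(y,Y_j,Z_j)\,dy.$$

It satisfies

$$\frac{\gamma_j(x)}n\le C\,\frac{I\{x\le X_j<x+D(x)/n\}}{D(x)},\qquad E\{\gamma_j(x)\psi(Y_j,Z_j)\}=p(x)E\{\psi(Y,Z)|X=x\}.\tag{5}$$

The $T_j$ are independent given $\mathcal F_0$. Therefore, for bounded predictable $\phi_j(x)$,

$$\mathbb M(\phi)=\sum_jw_j\phi_j(X_j)-\int_0^1\sum_j\gamma_j(x)\phi_j(x)\,dx\tag{6}$$

is the value at $t=1$ of a martingale with jumps $w_j\phi_j(X_j)$. Burkholder's inequality gives

$$\|\mathbb M(\phi)\|_r\le C_r\Big\|\Big\{\sum_jw_j\phi_j(X_j)^2\Big\}^{1/2}\Big\|_r.\tag{7}$$

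Finally, let $A(x,\beta)=n^{-1}\sum_j\gamma_j(x)\,\mathrm{sgn}\{e_j(\beta)-\hat\theta(x,\beta)\}$. The observation $m(x,\beta)$ contributes nothing to this sum.

**Lemma A.1.** *The following hold uniformly for $x\in[0,1]$ and bounded β.*

(i) *$\||\rho(x,\beta)|\wedge1\|_r\le C_rd_\beta$, also when one observation is placed in the window with value $\pm\infty$. Hence $\max_iw_i\{|\rho(X_i,\beta)|\wedge1\}\prec d_\beta$.*

(ii) *For an interval $\mathcal J\subset\mathcal U$ and $b>0$, $\ \sup_u\#\{j:X_j\in\mathcal J,\ |e_j(\beta)-u|\le b\}\prec1+n|\mathcal J|b$.*

(iii) *$\|A(x,\beta)\|_r\le C_r\{D(x)^{-1/2}+D(x)^{-1+1/r}+d_\beta\}$ for $r\ge2$.*

**Proof.** For (i) it suffices to take $\beta=0$, by the Lipschitz property. A Taylor expansion gives

$$E\big(I\{X\in\mathcal I(x)\}[I\{Y\le\theta_0(x)+u\}-\tfrac12]\big)=h\lambda(x)u+O\{h(u^2+h^2)\}.$$

Since $h^2\le CN^{-1/2}$, Bernstein's inequality yields $P(|\rho|>u)\le Ce^{-Nu^2/C}$ for $CN^{-1/2}\le u\le1/C$. One extra observation does not affect this bound. The statement about the maximum follows by conditioning on $X_i$ and using the monotonicity of the median in $e_i$.

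For (ii), partition the line into $O(n)$ intervals to which $P\{X\in\mathcal J,e(\beta)\in\cdot\}$ gives equal mass $C(|\mathcal J|b+n^{-1})$, the last one possibly less. An interval of length $2b$ meets at most three of them. Apply Bernstein's inequality to each.

For (iii), replace $\hat\theta$ in $A$ by a fixed value $u$. By (5), the mean is $O\{|\beta|+|u-\theta_0(x)|\wedge1\}$, which is handled by (i). By symmetrization and the inequalities of Lévy and Khintchine, the supremum over $u$ of the centered sum has $L^r$ norm at most $Cn^{-1}\|(\sum_j\gamma_j^2)^{1/2}\|_r$. By (5) this is at most $CD^{-1}(D^{1/2}+D^{1/r})$. ∎

**Lemma A.2.** (i) *For each cell $k$ meeting $[0,1]$, let $U_k$ be a function of the unordered set of observations within distance $h$ of that cell. If $U_k\prec b$ and $\|U_k\|_2\le b'$, then $\sum_k(U_k-EU_k)\prec b'h^{-1/2}+b$.*

(ii) *Let $\psi(x)$ be a bounded function of $x$ and of the set of pairs $(Y_j,Z_j)$ in $\mathcal I(x)$, with $\sup_{n,x}\|\psi(x)\|_r<\infty$ for all $r$. Then*

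$$n^{-1}\sum_iw_i\psi(X_i)-\int_0^1E\psi(x)\,p(x)\,dx\prec\vartheta_n^{1/2}.$$

**Proof.** (i) The number of observations involved in $U_k$ is binomial with mean $n\pi_k=O(N)$. Set $U_k$ to zero when this number deviates from its mean by more than $n^{1/2}$. That event has probability smaller than any power of $n$.

Now let the sample size be Poisson with mean $n$. For a count $m$ in the retained range, the ratio of the Poisson to the binomial probability is

$$P\{\mathrm{Poisson}(n)=n\}\big/P\{\mathrm{Poisson}(n-n\pi_k)=n-m\}\le C.$$

So the moment bounds on $U_k$ remain valid in the Poisson model. There the $U_k$ are $(2K+1)$-dependent, and Rosenthal's inequality bounds the $L^r$ norm of their centered sum by $C(b'h^{-1/2}+h^{-1/r}n^\eta b)$. Conditioning on the sample size being $n$ multiplies this by at most $Cn^{1/(2r)}$. As $r$ is arbitrary, the claim holds with a deterministic centering, and hence with the mean.

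(ii) By (5), $n^{-1}\sum_j\gamma_j(x)$ has mean $p(x)$ and variance $O\{1/D(x)\}$. Taking expectations in (6), the left side has mean $O\{\int_0^1D(x)^{-1/2}dx\}=O(N^{-1/2})$. The same argument for $|\psi|^r$ shows that $\max_iw_i|\psi(X_i)|\prec1$. The sum over one cell is thus $\prec N$, and (i) applies. ∎

**Lemma A.3.** *Let $|\beta|\le3\bar\delta_n$, $|\delta|\le Cn^{-1/2}$ and $\Delta(x)=\rho(x,\beta+\delta)-\rho(x,\beta)$. Uniformly in β:*

(i) *$\|\Delta(x)\|_r\le C_r\omega(\delta)$, uniformly in $x$ and δ;*

(ii) *if $\delta=\delta_n\tau$ with τ fixed, then $n\ell_n^2\int_0^1E\Delta(x)^2p(x)\,dx\to v_c(\tau)$;*

(iii) *$E\{\nabla\rho(x,\beta)\nabla\rho(x,\beta)^T\}\to\mathrm{Var}_x(Z)$ and, if $N|\delta|\to\infty$, $E\{\nabla\rho(x,\beta)\nabla\rho(x,\beta+\delta)^T\}\to0$.*

**Proof.** Put $k=\lceil n_x/2\rceil$, $m=m(x,\beta)$, $u=\hat\theta(x,\beta)$ and $\zeta_j=\delta^T\{Z_j-\mu(x)\}$. Then $\Delta(x)$ is the $k$th smallest of the values $e_j(\beta)-u-\zeta_j$ in the window.

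Condition on $n_x$, $u$ and $Z_m$. The remaining observations in the window form two independent i.i.d. samples, of sizes $k-1$ and $n_x-k$, conditioned to lie below and above $u$. For small $\eta>0$, we may assume that $|n_x/En_x-1|+|\rho(x,\beta)|\le n^\eta N^{-1/2}$, since the complement has probability smaller than any power of $n$.

Let $\xi_n=h+n^\eta N^{-1/2}$, and note that $\xi_n(N|\delta|)^{1/2}\to0$. For $|y|\le C|\delta|$, the points $(e_j(\beta)-u,Z_j)$ have intensity

$$N\lambda(x)\{1+O(\xi_n)\}\,dy\,P_x(dz).\tag{8}$$

Similarly, the law of $Z_m$ given $(n_x,u)$ is $\{1+O(\xi_n)\}P_x$. This proves the first claim in (iii).

The counts

$$A_+(y)=\#\{j:0<e_j(\beta)-u\le y+\zeta_j\},\qquad A_-(y)=\#\{j:y+\zeta_j<e_j(\beta)-u<0\}$$

are independent binomials with means $N\lambda(x)E_x(y+\zeta_j)_\pm\{1+O(\xi_n)\}$ and success probabilities $O(|\delta|)$. Counting the values below $y$ shows that

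$$\Delta(x)\le y\iff A_+(y)-A_-(y)\ge I(y+\zeta_m<0).\tag{9}$$

Since $|\Delta|\le2C_Z|\delta|$, (i) is trivial if $N|\delta|\le1$. Otherwise let $\sigma^2=N\lambda(x)E_x|\zeta_j|$, which is of exact order $N|\delta|$. The difference $A_+-A_-$ has mean $N\lambda(x)y+o(\sigma)$ and centered $L^r$ norm $O(\sigma)$. Markov's inequality in (9) gives $P(|\Delta|>v\sigma/N)\le C_rv^{-r}$ for large $v$. This proves (i).

If $c<\infty$ and $\delta=\delta_n\tau$, the Poisson approximation in (9) shows that $\Delta/\delta_n$ converges in law to (2). With (i), this gives (ii) for $c<\infty$.

Now let $N|\delta|\to\infty$ and $m'=m(x,\beta+\delta)$. On $\{m'\ne m\}$, the conditional density of $(\Delta,Z_{m'})$ at $(y,z)$ is a product of two factors. One is the intensity (8). The other is the probability that exactly $k-1$ of the other values lie below $y$. This equals $P\{A'_+(y)-A'_-(y)=i\}$ for some $i\in\{-1,0,1\}$, where the primes indicate that one observation has been removed.

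At $y=v\sigma/\{N\lambda(x)\}$, the local limit theorem shows that this probability is asymptotic to $(2\pi\sigma^2)^{-1/2}e^{-v^2/2}$. Thus the conditional density of $(N\lambda(x)\Delta/\sigma,\,Z_{m'})$ converges pointwise to that of $\mathrm{Normal}(0,1)\otimes P_x$. By Scheffé's lemma the convergence is in total variation. As we conditioned on $Z_m$, this proves the second claim in (iii). With (i) and $N\delta_n=\ell_n$, it also proves (ii) for $c=\infty$. ∎

**Lemma A.4.** *For bounded β, $ES_n(\beta)=-nG\beta+O(nd_\beta^2)$. If ε and $Z$ are independent given $X$, the remainder is $O\{nd_\beta(h+|\beta|)\}$.*

**Proof.** Condition on $X_1=x$ and on the other observations. Let $\rho_\pm$ be the values of $\rho(x,\beta)$ when $e_1$ is replaced by $\pm\infty$. With $F$ the distribution function of $f$, the conditional mean of $s_1(\beta)\tilde Z_1$ is

$$E\big[\{1-F(\rho_++\tilde Z^T\beta|x,Z)-F(\rho_-+\tilde Z^T\beta|x,Z)\}\tilde Z\,\big|\,X=x\big].$$

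Expand $F$ about zero, and use $E\{f(0|x,Z)\tilde Z|X=x\}=0$ and Lemma A.1(i). This gives $ES_{n1}=-nG\beta+O(nd_\beta^2)$. Under conditional independence $E\{F(\rho_\pm|x)\tilde Z|X=x\}=0$, and expanding about $\rho_\pm$ instead gives the remainder $O(n|\beta|d_\beta)$.

By (6), $ES_{n2}=n\int_0^1E\{A(x,\beta)\nabla\rho(x,\beta)\}dx$. Since $A$ does not involve the median observation, we may replace $\nabla\rho$ by $-g\{\hat\theta(x,\beta)\}$, where

$$g(u)=E\{Z-\mu(x)\,|\,e(\beta)=u,\ X\in\mathcal I(x)\}.$$

Replacing $(u,\beta)$ by $(\theta_0(x),0)$ changes $g$ by $O\{|\beta|+|u-\theta_0(x)|\wedge1\}$. What remains is $O(h^2)$, because the window is symmetric. Hence $\|g(\hat\theta)\|_2\le Cd_\beta$. Under conditional independence, $|g|\le C(h+|\beta|)$. Finally, $\int_0^1\|A(x,\beta)\|_2\,dx\le Cd_\beta$ by Lemma A.1(iii), and the Cauchy–Schwarz inequality completes the proof. ∎

We now isolate the noise in the criterion. Define

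$$\Xi_n(\beta)=\mathbb M\big[\mathrm{sgn}\{Y_j-\theta_0(x)\}\{\rho(x,\beta)-\rho(x,0)\}\big],$$

and define $R_n$ by

$$Q_n(\beta)-Q_n(0)=E\{Q_n(\beta)-Q_n(0)\}-\beta^T\Lambda_n-\Xi_n(\beta)+R_n(\beta).\tag{10}$$

**Lemma A.5.** (i) *For bounded β, $S_n(\beta)-ES_n(\beta)\prec n^{1/2}+nh^{1/2}|\beta|$.*

(ii) *If $|\beta|\le3\bar\delta_n$ and $|\delta|\le\delta_n$, then $R_n(\beta+\delta)-R_n(\beta)\prec\vartheta_n^{1/4}n^{1/2}\omega(\delta)$.*

**Proof.** (i) By Lemma A.1(i), the number of $i$ in one cell with $w_is_i(\beta)\ne w_i\,\mathrm{sgn}(\epsilon_i)$ is $\prec Nd_\beta$. So each cell contributes $\prec Nd_\beta$ to $S_{n1}-\Lambda_n$. By (6), $S_{n2}$ is the sum of a martingale term, which is $\prec n^{1/2}$ by (7), and $n\int_0^1A\nabla\rho\,dx$. Each cell contributes $\prec Nd_\beta$ to this integral, by Lemma A.1(iii). Now apply Lemma A.2(i) and $\Lambda_n\prec n^{1/2}$.

(ii) Write $\beta_\alpha=\beta+\alpha\delta$, $\ell=1\vee N|\delta|$ and $\omega=\omega(\delta)=|\delta|\ell^{-1/2}$. By (3), $\ell\le C\ell_n$. Put

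$$\phi_j(x)=\int_0^1\mathrm{sgn}\{e_j(\beta_\alpha)-\hat\theta(x,\beta_\alpha)\}\,\delta^T\nabla\rho(x,\beta_\alpha)\,d\alpha,\qquad \phi_j^0(x)=\mathrm{sgn}\{Y_j-\theta_0(x)\}\Delta(x),$$

$$J(x)=\int_0^1A(x,\beta_\alpha)\,\delta^T\nabla\rho(x,\beta_\alpha)\,d\alpha.$$

Integrating the score along the segment and using (6), we see that $R_n(\beta)-R_n(\beta+\delta)$ is the centered version of

$$\int_0^1\delta^T\{S_{n1}(\beta_\alpha)-\Lambda_n\}\,d\alpha+\mathbb M(\phi-\phi^0)+n\int_0^1J(x)\,dx.\tag{11}$$

*The first two terms of* (11). Fix α and let $s_i^0=\mathrm{sgn}(\epsilon_i-\tilde Z_i^T\beta_\alpha)$. The sum $\sum_iw_i(s_i^0-\mathrm{sgn}\,\epsilon_i)\tilde Z_i$ has bounded i.i.d. terms of variance $O(N^{-1/2})$. After centering it is $\prec n^{1/2}N^{-1/4}$.

Next consider $\sum_iw_i\{s_i(\beta_\alpha)-s_i^0\}\tilde Z_i$, conditionally on all $(X_j,e_j(\beta_\alpha))$. The coefficients are then fixed and the $Z_i$ are independent. The number of nonzero coefficients in one cell is $\prec N^{1/2}$, and by (4) the corresponding $\tilde Z_i$ have conditional means $\prec N^{-1/2}$. Hoeffding's inequality shows that each cell contributes $\prec N^{1/4}$. By Lemma A.2(i), this centered sum is also $\prec n^{1/2}N^{-1/4}$.

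For the martingale term, $\phi_j(X_j)=\phi_j^0(X_j)$ unless $|\epsilon_j|\le C\bar\delta_n+|\rho(X_j,0)|$. The number of such $j$ with $w_j=1$ is $\prec nN^{-1/2}$, and each difference is $O(|\delta|)$. By (7), $\mathbb M(\phi-\phi^0)\prec n^{1/2}N^{-1/4}|\delta|$.

Both terms are therefore $\prec n^{1/2}\omega(\ell^2/N)^{1/4}$, which suffices by (3).

*The third term: size of $J$.* Fix a cell. By Lemma A.1(iii), the part of the cell where $D(x)<\ell$ contributes $\prec|\delta|\ell^{1/2}=\ell\omega\le C\vartheta_n^{1/2}N^{1/2}\omega$ to $n\int J$.

Where $D(x)\ge\ell$, we have $A(x,\beta_\alpha)\prec D(x)^{-1/2}$. A sign in $A(x,\beta_\alpha)$ can vary with α only if $|e_j(\beta)-\hat\theta(x,\beta)|\le2C_Z|\delta|$. By (5) and Lemma A.1(ii),

$$\sup_\alpha|A(x,\beta_\alpha)-A(x,\beta)|\prec D(x)^{-1}+|\delta|.$$

Using Lemma A.3(i) and $\ell^3\le CN$, we obtain

$$J(x)=A(x,\beta)\Delta(x)+O\big\{|\delta|\sup_\alpha|A(x,\beta_\alpha)-A(x,\beta)|\big\}\prec\omega D(x)^{-1/2}.\tag{12}$$

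So the whole cell contributes $\prec N^{1/2}\omega$. This bound alone is of the same order as the main term, so we must show that $J$ decorrelates.

*The third term: decorrelation.* Let $x\ne y$ lie in the same cell, with $D(x),D(y)\ge\ell$. Then

$$E\{J(x)J(y)\}=\int_0^1E\{J(x)A(y,\beta_\alpha)\,\delta^T\nabla\rho(y,\beta_\alpha)\}\,d\alpha.\tag{13}$$

Fix α and let $m=m(y,\beta_\alpha)$. If $\mathcal I(y)$ is empty, the integrand vanishes. Let $\mathcal G$ be generated by all $(X_j,e_j(\beta_\alpha))$ and by the $Z_j$ with $j\ne m$. Both $A(y,\beta_\alpha)$ and the event

$$\mathcal E=\{|\hat\theta(x,\beta_\alpha)-\hat\theta(y,\beta_\alpha)|>2C_Z|\delta|\}$$

are $\mathcal G$-measurable.

On $\mathcal E$, whatever the value of $Z_m$, the line $e_m(\cdot)$ stays strictly on one side of $\hat\theta(x,\cdot)$ along the whole segment. The path of $\hat\theta(x,\cdot)$ then does not depend on $Z_m$. So on $\mathcal E$, $J(x)$ is $\mathcal G$-measurable except for its term $j=m$. That term is $\pm n^{-1}\gamma_m(x)\Delta(x)\prec\omega/D(x)$. Moreover, (4) gives $E\{\nabla\rho(y,\beta_\alpha)|\mathcal G\}\prec h+N^{-1/2}$.

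To bound $P(\mathcal E^c)$, condition on the observations in $\mathcal I(x)$. This fixes $u=\hat\theta(x,\beta_\alpha)$, and we may assume $n_x\le n/2$. On $\mathcal E^c$, Lemma A.1(ii) shows that the integer

$$\sum_{X_j\in\mathcal I(y)}\mathrm{sgn}\{e_j(\beta_\alpha)-u\}$$

is $\prec\ell$. Conditionally, this integer is a constant plus $n-n_x$ i.i.d. terms, each nonzero with probability of exact order $|x-y|$. By the Kolmogorov–Rogozin inequality, its atoms have mass at most $C(n|x-y|)^{-1/2}$. Hence $P(\mathcal E^c)\prec\ell(n|x-y|)^{-1/2}$.

Insert these bounds and (12) in (13), using Hölder's inequality on $\mathcal E^c$. Since $n|x-y|=|D(x)-D(y)|$, we get

$$E\{J(x)J(y)\}\prec\frac{\omega^2\ell^{1/2}}{\{D(x)D(y)\}^{1/2}}\Big[\frac{\ell}{|D(x)-D(y)|^{1/2}}+h+\frac1{D(x)^{1/2}}\Big].$$

The integral of the right side over $D(x),D(y)\in[\ell,N]$ is $\prec N\omega^2(\ell^{3/2}N^{-1/2}+\ell^{1/2}h)$. By (3) this is at most $CN\omega^2\vartheta_n^{1/2}$.

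The contribution of one cell to $n\int J$ therefore has $L^2$ norm $\prec\vartheta_n^{1/4}N^{1/2}\omega$. By Lemma A.2(i), the centered third term is $\prec(\vartheta_n^{1/4}+h^{1/2})n^{1/2}\omega$, as required. ∎

**Proof of Theorems 2.1 and 2.2.** We use two published results.

- Rebolledo's theorem (Andersen, Borgan, Gill and Keiding (1993), Theorem II.5.1) implies the following. Suppose that the jumps of a sequence of vector martingales are bounded by constants tending to zero, and that their quadratic variations at time 1 converge in probability to a fixed matrix $V$. Then their values at time 1 converge in law to $\mathrm{Normal}(0,V)$.
- Lemma 2.6 of Kim and Pollard (1990) implies that a continuous Gaussian process on $\mathbb R^q$, all of whose increments have positive variance, almost surely attains its infimum at no more than one point.

*Step 1: localization.* Integrating Lemma A.5(i) along rays and using a grid gives

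$$\sup_{\beta\in\mathcal B,\,|\beta|\ge\bar\delta_n}\frac{|Q_n(\beta)-Q_n(0)-E\{Q_n(\beta)-Q_n(0)\}|}{n|\beta|^2}\prec n^{-\eta_0}+h^{1/2}.$$

By Lemma A.4, $E\{Q_n(\beta)-Q_n(0)\}\ge n|\beta|^2/C$ for $\bar\delta_n\le|\beta|\le c_0$, if $c_0$ is small and $n$ is large.

For fixed β, $\hat\theta(x,\beta)$ converges in probability to the unique conditional median $\theta_0(x)+g_\beta(x)$ of $e(\beta)$ given $X=x$. Bounded convergence gives

$$n^{-1}E\{Q_n(\beta)-Q_n(0)\}\to E\big[w\{|\epsilon-Z^T\beta-g_\beta(X)|-|\epsilon|\}\big].$$

The convergence is uniform, since these functions are equi-Lipschitz. The limit is continuous, and is positive for $\beta\ne0$ because $f>0$ and $Z^T\beta$ is not a function of $X$. Hence $P(|\hat\beta|\le\bar\delta_n)\to1$.

*Step 2: expansion at a random center.* Let $\check\beta=E(\tilde\beta|\mathcal F_0)$. In a summand $w\,\mathrm{sgn}\{Y-\theta_0(X)\}\{Z-\mu(X)\}$ of $\Lambda_n$, replace $X$ by the left end of its cell. The result is $\mathcal F_0$-measurable, and the mean squared change is $O(h/K)$. With $V_n=(\tilde\beta-\check\beta)/\delta_n$, it follows from (3) that

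$$nE|\tilde\beta-\check\beta|^2\to0,\qquad E|V_n|^2\le C_0/K,\tag{14}$$

where $C_0$ does not depend on $K$. Reset $\check\beta$ to zero on the event $|\check\beta|>\bar\delta_n$, whose probability tends to zero.

For $|\tau|\le2\bar\delta_n/\delta_n$, put $\mathbb B_n(\tau)=\ell_n\{\Xi_n(\check\beta+\delta_n\tau)-\Xi_n(\check\beta)\}$. Under the conditions of either theorem, Lemma A.4 gives

$$ES_n(\beta)=-nG\beta+o(n\delta_n)\quad\text{uniformly for }|\beta|\le3\bar\delta_n.\tag{15}$$

The Lipschitz constant of $R_n$ is $\prec n$, and $n^{1/2}\omega(\delta)\le1/\ell_n$ for $|\delta|\le\delta_n$. By Lemma A.5(ii) and a grid, the increments of $\ell_nR_n$ over distances at most $\delta_n$ are thus uniformly $o_P(1)$. Adding at most $1+|\tau|$ such increments in (10), we obtain, uniformly in τ,

$$\ell_n\{Q_n(\check\beta+\delta_n\tau)-Q_n(\check\beta)\}=\tfrac12\tau^TG\tau-\tau^TGV_n-\mathbb B_n(\tau)+o_P(1)(1+|\tau|).\tag{16}$$

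*Step 3: the limit of $\mathbb B_n$.* Since $\check\beta$ is $\mathcal F_0$-measurable, $\mathbb B_n(\tau)-\mathbb B_n(\tau')$ is of the form (6). Its jumps are $O(\ell_n\delta_n)=o(1)$. Its quadratic variation is $\ell_n^2q_n\{\check\beta+\delta_n\tau',\delta_n(\tau-\tau')\}$, where

$$q_n(\beta,\delta)=\sum_iw_i\{\rho(X_i,\beta+\delta)-\rho(X_i,\beta)\}^2.$$

Apply Lemma A.2(ii) to $\psi=\Delta^2/\omega(\delta)^2$. With Lemma A.3 and a grid, this gives

$$\sup_{|\beta|\le3\bar\delta_n}|\ell_n^2q_n(\beta,\delta_n\tau)-v_c(\tau)|=o_P(1),\qquad \Big\|\sup_{|\beta|\le3\bar\delta_n,\,|\delta|\le C\delta_n}\frac{q_n(\beta,\delta)}{n\omega(\delta)^2}\Big\|_r\le C_r.\tag{17}$$

In the second bound, the grid is needed only for $|\delta|\ge1/N$. For smaller δ the ratio is bounded by the Lipschitz property.

By polarization and Rebolledo's theorem, the finite-dimensional laws of $\mathbb B_n$ converge to those of $B_c$. The same holds conditionally on any events in $\mathcal F_0$ whose probabilities are bounded away from zero, because such conditioning preserves both the martingale property and convergence in probability. So $\mathbb B_n$ is asymptotically independent of $n^{1/2}\check\beta$ and, by (14), of $n^{1/2}\tilde\beta$.

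By (7) and (17), $\|\mathbb B_n(\tau)-\mathbb B_n(\tau')\|_r\le C_r|\tau-\tau'|^{1/2}$ for $|\tau-\tau'|\le1$. Kolmogorov's criterion with $r>2q$ gives tightness on compact sets, and bounded $r$th moments for the oscillation over each unit cube. Summing over cubes shows that

$$\sup_\tau|\mathbb B_n(\tau)|/(1+|\tau|)^{3/2}=O_P(1).\tag{18}$$

The limit $B_c$ is therefore continuous and satisfies the same growth bound.

For $\tau\ne0$ we have $v_c(\tau)>0$. This is clear for $c=\infty$. For $c<\infty$, (2) is at least $P(\Pi_-=0)P(\zeta\ge-y)$, which is positive for some $y<0$. Hence $T_c$ exists and is unique. It is not almost surely zero, since $B_c(\tau)>\tau^TG\tau/2$ with positive probability.

*Step 4: conclusion.* By Step 1, (16) and (18), $\hat\tau=(\hat\beta-\check\beta)/\delta_n$ is $O_P(1)$. The pair

$$\{n^{1/2}\tilde\beta,\ (\hat\beta-\tilde\beta)/\delta_n\}=(n^{1/2}\tilde\beta,\ \hat\tau-V_n)$$

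is thus tight, and it does not depend on $K$. Take a subsequence along which it converges in law.

For each $K$, pass to a further subsequence along which $(n^{1/2}\tilde\beta,\mathbb B_n,V_n,\hat\tau)$ converges to some $(G^{-1}\Lambda,B_c,V^K,\tau^K)$. By (14), $E|V^K|^2\le C_0/K$. By (16), $\tau^K$ minimizes $\tau^TG\tau/2-\tau^TGV^K-B_c(\tau)$.

Let $K\to\infty$. Then $V^K\to0$ in probability, and the growth bound and the uniqueness of $T_c$ give $\tau^K-T_c\to0$ in probability. The limit of the pair is therefore $(G^{-1}\Lambda,T_c)$.

Finally, if $c=0$ then $H_{0,x,\tau}$ has the law of $-\zeta$, so $v_0(\tau)=\tau^T\Sigma_0\tau$. The process $B_0$ is then linear, and $T_0\sim\mathrm{Normal}(0,G^{-1}\Sigma_0G^{-1})$. Under conditional independence $\Sigma_0=\Sigma$, which gives the doubled variance. ∎

## Appendix B. Proofs for the Score

We keep the notation of Appendix A, with $K=1$.

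**Proof of Theorem 2.3.** Let $\beta_l=n^{-1/2}b_l$. Almost surely, all terms in (10) are differentiable at $\beta_l$. Divide Lemma A.5(ii) by $|\delta|$ and let $\delta\to0$ along the coordinate axes. Fatou's lemma gives $\nabla R_n(\beta_l)\prec\vartheta_n^{1/4}n^{1/2}$. By (10) and (15),

$$n^{-1/2}S_n(\beta_l)=n^{-1/2}\Lambda_n-Gb_l+n^{-1/2}\mathbb M\big[\mathrm{sgn}\{Y_j-\theta_0(x)\}\nabla\rho(x,\beta_l)\big]+o_P(1).$$

The martingale terms have jumps $O(n^{-1/2})$, and their quadratic covariations are

$$n^{-1}\sum_iw_i\nabla\rho(X_i,\beta_l)\nabla\rho(X_i,\beta_{l'})^T.$$

For $l\ne l'$ we have $N|\beta_l-\beta_{l'}|\to\infty$. By Lemmas A.2(ii) and A.3(iii), the covariations converge in probability to $\Sigma_0I(l=l')$. As in Step 3 above, Rebolledo's theorem gives joint normality and asymptotic independence of $\Lambda_n$. This proves the first assertion.

Now let $q=1$, and choose $b<b_1<\cdots<b_{2k}<b'$. If $S_n(\beta_{2l-1})>0>S_n(\beta_{2l})$ for some $l$, then $Q_n$ is decreasing at $\beta_{2l-1}$ and increasing at $\beta_{2l}$, so it has a local minimum between them. Given Λ, the $k$ limiting events are independent. Each has probability at least some $\pi(\Lambda)>0$ that depends on $b$ and $b'$ but not on $k$. The probability of no local minimum thus has limit superior at most $E[\{1-\pi(\Lambda)\}^k]$, which tends to zero as $k\to\infty$. ∎
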